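# PACE: An optimal algorithm across the phase transition from multi-armed to linear contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear contextual bandit with arm biases, which becomes a multi-armed bandit when its linear parameter $\theta$ is zero. We ask what happens when $\theta$ is small but not zero. For Gaussian contexts we find a phase transition at $2\|\theta\|\sqrt{\log n}=\Delta_{\min}$, where $n$ is the horizon and $\Delta_{\min}$ is the smallest gap to the largest bias. Below this threshold the optimal regret has order $\log n$, with a constant that first falls below the Lai–Robbins constant and then diverges. Above it the optimal regret has order $\log^2 n$. We determine the leading constant on both sides, for any number of arms, and attain both constants with one efficient algorithm. Thus each fixed instance with a unique largest bias admits regret $O(\log n)$, but no neighbourhood of a multi-armed instance does. For bounded contexts that can overturn the smallest gap, the worst case is larger still.

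## 1 Introduction

In a *contextual bandit* problem, a learner sees side information, chooses one of $K$ arms, and observes the reward of that arm only. Often the learner does not know whether the side information matters. Chatterji, Muthukumar and Bartlett [CMB20] studied this difficulty in the model
$$g_{i,t}=\mu_i+\langle\theta,\alpha_{i,t}\rangle+\eta_{i,t},$$
where $\mu_i$ is the bias of arm $i$, $\alpha_{i,t}\in\mathbb R^d$ is a centred random context, and $\eta_{i,t}$ is noise. Their algorithm OSOM has regret $O(\sum_i\log n/\Delta_i)$ in the *simple model* $\theta=0$, where the $\Delta_i$ are the gaps to the largest bias. In the *complex model*, where $\theta$ is arbitrary, their bound is $\widetilde O(\sqrt n)$.

The logarithmic guarantee requires $\theta$ to vanish exactly, although a small effect is usually more plausible than none. One might expect the guarantee to survive a small effect. The gaps stay fixed, the best arm stays best in almost every round, and $\theta$ can be learned by playing that arm. This leads to our question:

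*Is the logarithmic regret of the multi-armed bandit stable under a weak dependence on the contexts, and if not, what replaces it?*

### 1.1 Our contributions

We show that it is not stable. For Gaussian contexts the answer depends on the *reach*
$$x=2\|\theta\|\sqrt{\log n}.$$
To first order, this is the largest advantage that the contexts give one arm over another in $n$ rounds. For two arms with gap $\Delta$ and unit noise, our results are as follows.

| Reach | Optimal regret, to first order |
|---|---|
| $0\le x<\Delta$ | $\dfrac{2}{\Delta}\,\phi\Big(\dfrac x\Delta\Big)\log n$ |
| $x>\Delta$ | $\dfrac{\Delta}{x^2}\Big(1-\dfrac{\Delta^2}{x^2}\Big)\log^2 n$ |

Here
$$\phi(r)=\frac1{r^2}\Big(\operatorname{artanh}r-\frac r{1+r}\Big),\qquad \phi(0)=1.$$
At $x=0$ we recover the constant of Lai and Robbins [LR85]. Weak contexts help at first, since $\phi(1/2)\approx0.864$. However, $\phi(r)\to\infty$ as $r\to1$, and beyond that point the rate changes. The hardest reach is $\sqrt2\Delta$, where the regret is $\log^2n/(4\Delta)$.

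We prove matching upper and lower bounds for every $K$ and $d$. Our algorithm, PACE (Postponed And Context-timed Exploration), knows neither $\mu$ nor $\theta$. Our lower bounds hold even when $\theta$ is known.

The instability is not caused by the unbounded support of the Gaussian. For every bounded context law that can overturn the smallest gap, the worst-case regret with gaps bounded away from zero is $\omega(\log^2n)$. For the uniform law on the sphere, used in the experiments of [CMB20], it is $\Omega(n^{1/(d+1)})$.

### 1.2 Related work

In the model above, Ghosh, Sankararaman and Ramchandran [GSR21] adapt to $\|\theta\|$ at the $\sqrt n$ scale. Muthukumar and Krishnamurthy [MK22] weaken the assumptions on the contexts. Neither paper gives a bound below $\sqrt n$ when $\theta\ne0$.

The closest work on continuous contexts is Woodroofe's one-armed problem [Woo79] and its minimax analysis by Goldenshluger and Zeevi [GZ09, GZ13]. Their logarithmic bounds assume that each arm is optimal with probability bounded away from zero. In our regime that probability is polynomially small in $n$. We borrow from them the use of the van Trees inequality. Polylogarithmic bounds for greedy play appear in [BBK21], under diversity and margin conditions, and in [KO24], for a model without biases.

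Exact constants are known for a fixed instance with finitely many contexts [HLS20, TPRL20]. Those results let $n$ grow with the instance held fixed, so they cannot show the transition studied here. The idea of saving exploration for favourable contexts appears in [WKP05]. A $\log^2n$ rate also arises in Bayesian multi-armed bandits [Lai87]. There it comes from small gaps, whereas our gaps are fixed.

Our analysis of greedy play writes the regret as a Bregman divergence of an expected maximum, and controls its Hessian by a hazard rate. This device comes from the analysis of follow-the-perturbed-leader by Abernethy, Lee and Tewari [ALT15]. Here nature supplies the perturbation. To our knowledge, the phase transition and its two constants are new.

## 2 Problem statement

**Notation and definitions.** We write $L=\log n$, $y_+=\max(y,0)$ and $\log_+y=(\log y)_+$. The Euclidean norm is $\|\cdot\|$, and $\gamma_{\min}$ denotes the smallest eigenvalue. A quantity indexed by $t$ is *predictable* if the first $t-1$ rounds determine it.

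Limits are taken as $n\to\infty$ with $K\ge2$ and $d$ fixed, and $n$ is assumed large. The positive constants $c,C$ may change from line to line. They depend only on $K$, $d$ and a compact set $\mathcal M\subset\mathcal U$ containing $\mu$, where $\mathcal U$ is the set of vectors with a unique largest coordinate.

### 2.1 Setup

The learner knows $n$. In round $t$ it sees $\alpha_{1,t},\dots,\alpha_{K,t}$, plays $A_t\in[K]$, and observes $g_{A_t,t}$. The noise is i.i.d. $N(0,1)$. Except in Theorem 5, the contexts are i.i.d. $N(0,I_d)$, independently of the noise. With $v_{i,t}=\mu_i+\langle\theta,\alpha_{i,t}\rangle$, the regret is
$$R_n(\mu,\theta)=\mathbb E\sum_{t=1}^n\Big(\max_iv_{i,t}-v_{A_t,t}\Big).$$
We assume $\mu\in\mathcal U$ and $s:=\|\theta\|\le1$. In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. We set $\Delta_i=\mu_1-\mu_i$ and $\Delta_{\min}=\Delta_2$. Let $T_i(t)$ count the pulls of arm $i$ in the first $t$ rounds.

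**Subcritical regime.** For $0\le x<\Delta_{\min}$, define
$$\Gamma_1(\mu,x)=\sum_{i\ge2}\Delta_i\int_0^{2/(\Delta_i^2-x^2)}\Big(1-\frac{x}{\sqrt{x^2+2/y}}\Big)dy=\sum_{i\ge2}\frac2{\Delta_i}\,\phi\Big(\frac x{\Delta_i}\Big).\tag{1}$$
For $x>0$, the second equality follows by substituting $r=x/\sqrt{x^2+2/y}$. This turns the $i$th term into $4\Delta_ix^{-2}\int_0^{x/\Delta_i}r(1-r)^{-1}(1+r)^{-2}dr$.

**Supercritical regime.** Let $\mathcal C_i=\{v\in\mathbb R^K:v_i\ge v_j\text{ for all }j\}$, and let $m+z_i(m)$ be the projection of $m$ onto $\mathcal C_i$. Projecting $\mu$ raises arm $i$, and lowers the best arms, to the common level $w_i$ that solves
$$w_i-\mu_i=\sum_{j\ne i}(\mu_j-w_i)_+.$$
So $z_i(\mu)$ has $i$th coordinate $a_i:=w_i-\mu_i$, and its other coordinates are $-(\mu_j-w_i)_+$. In particular, it is supported on $\{1,\dots,i\}$. With $D_i=\sqrt2\|z_i(\mu)\|$, define
$$\Gamma_2(\mu,x)=\sum_{i\ge2}\frac{2a_i}{x^2}\Big(1-\frac{D_i^2}{x^2}\Big)_+,\qquad\Gamma_2(\mu,0)=0.\tag{2}$$
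We have $a_1=D_1=0$ and $D_i\ge\Delta_i$. If $\Delta_i\le2\Delta_{\min}$, then $a_i=\Delta_i/2$ and $D_i=\Delta_i$. Hence $\Gamma_2(\mu,x)>0$ exactly when $x>\Delta_{\min}$.

## 3 Construction of Estimates and Bonuses

Given some pulls of one arm, let $V=\sum(1,\alpha)(1,\alpha)^\top$. Their *fit* is the least-squares intercept and slope $V^{-1}\sum(1,\alpha)g$. We take the fit to be zero if $V$ is singular.

Suppose that arm $i$ has been pulled $N$ times, with average reward $\bar g_i$, average context $\bar\alpha_i$ and average noise $\bar\eta_{i,N}$. Given a slope $\hat\theta$, we estimate its bias by
$$\hat\mu_i=\bar g_i-\langle\hat\theta,\bar\alpha_i\rangle=\mu_i+\bar\eta_{i,N}+\langle\theta-\hat\theta,\bar\alpha_i\rangle.\tag{3}$$
We generate the noise of each arm as an i.i.d. sequence that is consumed as the arm is pulled. Thus $\bar\eta_{i,N}\sim N(0,1/N)$ for each fixed $N$.

**Lemma 1.**

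(a) With probability at least $1-Ce^{-ck}$, every subset of size at least $k/K$ of $k$ independent contexts has $\gamma_{\min}(V)\ge ck$.

(b) For any algorithm, let $\hat\theta_t$ be the slope fitted to the arm pulled most often before round $t$, and let $\epsilon_t=\|\hat\theta_t-\theta\|$. There is a predictable event $\mathcal G_t$, with $\mathbb P(\mathcal G_t^c)\le Ct^{-2}$, on which $\epsilon_t\le t^{-2/5}$ and all earlier contexts have norm at most $t^{1/15}$. Moreover, $\mathbb E[\epsilon_t^8\mathbb 1_{\mathcal G_t}]\le Ct^{-4}$.

The proof is in Appendix A.

Let $\tau=\sqrt2s$ be the standard deviation of $\langle\theta,\alpha_{i,t}-\alpha_{j,t}\rangle$ for $i\neq j$. Our exploration bonus is
$$b_t(N;\tau)=B_t(N;\tau)-\tau\sqrt{2(\log t-\sqrt L)_+},\qquad B_t(N;\tau)=\sqrt{2(\log t+\sqrt L)\Big(\tau^2+\frac1N\Big)}.$$
Apart from the $\sqrt L$ corrections, it equals $\sqrt{2\log t}\,(\sqrt{\tau^2+1/N}-\tau)$. This is the usual UCB bonus when $\tau=0$, and it is smaller otherwise.

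## 4 Algorithm and main result

> **Algorithm 1: PACE**
>
> **Phase 1.** Play each arm $\lceil\sqrt L\rceil$ times. Let the *leader* $\rho$ be the arm with the best average reward. Play $\rho$ for $\lceil L^5\rceil$ further rounds, updating the fit $(\hat\mu_\rho,\hat\theta)$ to these further pulls. If at any point
> $$\|\hat\theta\|\ge L^{-1/20}+3\sqrt{L/\gamma_{\min}(V)},\tag{4}$$
> switch to Greedy$(\lceil L\rceil)$. Otherwise freeze the final fit and set $\hat\tau=\sqrt2\|\hat\theta\|$.
>
> **Phase 2.** In round $t$, compute $\hat\mu_i$ by (3) for each $i\ne\rho$. If some $i\ne\rho$ satisfies
> $$\hat\mu_i+\langle\hat\theta,\alpha_{i,t}\rangle+b_t(T_i(t-1);\hat\tau)\ge\hat\mu_\rho+\langle\hat\theta,\alpha_{\rho,t}\rangle,\tag{5}$$
> play one such arm and call the pull *exploratory*. Otherwise play $\rho$. After $J=\lceil L^{5/4}\rceil$ exploratory pulls, switch to Greedy$(\lceil L^2/\sqrt{\log L}\rceil)$.
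>
> **Greedy$(M)$.** Discard all data and play each arm $M$ times. In each remaining round, fit $\hat\theta_t$ to the most-pulled arm, compute every $\hat\mu_i$ by (3), and play $\arg\max_i\{\hat\mu_i+\langle\hat\theta_t,\alpha_{i,t}\rangle\}$.

The two-armed case gives the intuition. Below the threshold, arm 2 is almost never best. By round $n^u$, however, there have been rounds in which it trails by only $\Delta-x\sqrt u$. Exploration therefore becomes cheaper with time, and Condition (5) postpones it for as long as is safe.

Above the threshold, arm 2 is best in about $n^{1-\Delta^2/x^2}$ rounds. In those rounds its typical lead is only $w=x^2/(2\Delta L)$, so its bias must be known very accurately. Its $N$th pull comes with regret about $1/(2wN)$. Summing over $N$ gives the second row of the table.

**Theorem 2 (upper bounds).** PACE satisfies the following for every $\mu\in\mathcal U$.

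(a) If $2\|\theta_n\|\sqrt L\to x<\Delta_{\min}$, then $R_n(\mu,\theta_n)\le(\Gamma_1(\mu,x)+o(1))L$.

(b) We have $R_n(\mu,\theta)\le\big(\Gamma_2(\mu,2\|\theta\|\sqrt L)+o(1)\big)L^2$, uniformly over $\|\theta\|\le1$ and over $\mu$ in compact subsets of $\mathcal U$.

(c) For each fixed $\theta$, $R_n(\mu,\theta)=O(L)$.

**Theorem 3 (lower bounds).** Let $\mu\in\mathcal U$ and $2\|\theta_n\|\sqrt L\to x<\infty$. Consider any algorithm, which may know $n$ and $\theta_n$.

(a) Suppose $x<\Delta_{\min}$, and $R_n(\mu',\theta_n)\le n^{o(1)}$ for every fixed $\mu'\in\mathcal U$. Then $R_n(\mu,\theta_n)\ge(\Gamma_1(\mu,x)-o(1))L$.

(b) Suppose $x>\Delta_{\min}$. Then
$$\sup_{\|\mu'-\mu\|_\infty\le L^{-2}}R_n(\mu',\theta_n)\ge(\Gamma_2(\mu,x)-o(1))L^2.$$

The hypothesis in (a) is the consistency condition of Lai and Robbins, which PACE satisfies by Theorem 2(b). Part (b) is a local minimax bound. Since $\max_x\Gamma_2(\mu,x)$ is continuous in $\mu$, the two parts (b) give the following.

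**Corollary 4.** Let $\mathcal R_n(\mu,\varepsilon)$ be the minimax regret over $\|\mu'-\mu\|_\infty\le\varepsilon$ and $\|\theta\|\le\varepsilon$. As $\varepsilon\downarrow0$, both $\liminf_n\mathcal R_n/L^2$ and $\limsup_n\mathcal R_n/L^2$ converge to $\max_x\Gamma_2(\mu,x)>0$. If all gaps equal $\Delta$, this constant is $(K-1)/(4\Delta)$.

Our last result concerns bounded contexts, as assumed in [CMB20].

**Theorem 5 (bounded contexts).** Let the contexts be i.i.d. from any law on the unit ball. Suppose that, for some unit vector $u$, the support of $\langle u,\alpha\rangle$ has diameter $W>\Delta_{\min}$. Put $\theta=(\Delta_{\min}/W)u$. Then for every $\varepsilon>0$ and every algorithm,
$$L^{-2}\sup_{\|\mu'-\mu\|_\infty\le\varepsilon}R_n(\mu',\theta)\to\infty.$$
If the law is uniform on the unit sphere and $d\ge2$, the supremum is at least $cn^{1/(d+1)}$.

We prove Theorem 5 in Appendix A.

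## 5 Analysis

We first bound the regret of Phases 1 and 2, then that of Greedy, and finally prove the lower bounds. We use two events.

- $\mathcal E_1$: all contexts have norm at most $3\sqrt L$; every Phase 1 fit is within $3\sqrt{L/\gamma_{\min}(V)}$ of $(\mu_\rho,\theta)$; and every such fit with $k\ge CL$ pulls has $\gamma_{\min}(V)\ge ck$.
- $\mathcal E_2$: for all $i\ne j$ and all $t$ with $t_1:=8L^5<t\le n$, more than $J$ rounds $u\in[t/2,t)$ satisfy $\langle\theta,\alpha_{i,u}-\alpha_{j,u}\rangle\ge\tau\sqrt{2(\log u-\sqrt L)_+}$.

The Phase 1 pulls do not select contexts. So for a fixed number of pulls, the squared error of the fit in the $V$-norm is $\chi^2_{d+1}$. Together with Lemma 1(a), this gives $\mathbb P(\mathcal E_1^c)=O(n^{-3})$.

Each count in $\mathcal E_2$ is a sum of independent indicators with mean at least $cL^{-1/2}\min(t,e^{\sqrt L})\ge L^4$. Chernoff's bound gives $\mathbb P(\mathcal E_2^c)=O(n^{-3})$. Let $\mathcal E=\mathcal E_1\cap\mathcal E_2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$ to the regret.

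On $\mathcal E$, test (4) can fire only if $s\ge L^{-1/20}$. If $s>2L^{-1/20}$, it fires within $CL/s^2$ rounds. If it does not fire, the frozen fit has error $O(L^{-2})$. Since $b_t$ is $C\sqrt L$-Lipschitz in $\tau$, the left side of (5) minus its right side is then within $1/L$ of
$$v_{i,t}-v_{\rho,t}+\bar\eta_{i,N}+b_t(N;\tau),\qquad N=T_i(t-1).\tag{6}$$
From now on we drop the argument $\tau$.

Let $t_*$ be the last round of Phases 1 and 2. Suppose that $\mathcal E$ holds, $t_1<t\le t_*$ and $i\ne\rho$. There are at most $J$ exploratory pulls, so the leader was played in one of the rounds $u$ that $\mathcal E_2$ supplies for the pair $(i,\rho)$. Condition (5) failed in that round. By (6),
$$B_u(N')+\bar\eta_{i,N'}<\mu_\rho-\mu_i+1/L\quad\text{for some }u\in[t/2,t),\text{ with }N'=T_i(u-1).\tag{7}$$

### 5.1 Regret before the greedy phase

The first $K\lceil\sqrt L\rceil$ rounds cost $O(\sqrt L)$. In each later round $t\le t_*$, the regret is at most
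$$\sum_{i\ne\rho}(v_{i,t}-v_{\rho,t})_++(v_{\rho,t}-v_{A_t,t}).$$
Let $R^{\rm miss}$ and $R^{\rm exp}$ be the expected sums of these two terms over those rounds.

**Lemma 6.** If $s\le2L^{-1/20}$, then $R^{\rm miss}=o(1)$ and $R^{\rm exp}\le CL^{7/4}$.

**Proof.** On $\mathcal E$, each of the at most $J$ exploratory pulls costs $O(\sqrt L)$. This gives the second claim.

For the first claim, the event $\{\rho=j,\ t\le t_*\}$ is predictable. Hence
$$R^{\rm miss}=\sum_{i\ne j}\sum_t\beta_{ij}\,\mathbb P(\rho=j,\ t\le t_*),\qquad\beta_{ij}=\mathbb E(v_{i,t}-v_{j,t})_+\le Ce^{-\delta^2/(2\tau^2)},$$
where $\delta=(\mu_j-\mu_i)_+$ and $0/0=0$. We have $\beta_{i1}\le Ce^{-cL^{1/10}}$ and $\mathbb P(\rho\ne1)\le Ce^{-c\sqrt L}$. So the rounds $t\le t_1$ contribute $o(1)$.

For $t>t_1$, let $y_N=\sqrt{2(\log t+\sqrt L/2)(\tau^2+1/N)}$. In (7) we have $N'\le2J$, so $B_u(N')-y_{N'}\ge cL^{-5/8}\ge1/L$. Thus (7) implies $\bar\eta_{i,N'}<\delta-y_{N'}$. A union bound gives
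$$\beta_{ij}\,\mathbb P(\rho=j,\ t\le t_*)\le O(n^{-3})+C\sum_{N\le2J}\exp\Big(-\frac{\delta^2}{2\tau^2}-\frac N2(y_N-\delta)_+^2\Big).$$
By Cauchy–Schwarz,
$$\frac{\delta^2}{2\tau^2}+\frac N2(y_N-\delta)_+^2\ge\frac{y_N^2}{2(\tau^2+1/N)}=\log t+\frac{\sqrt L}2.$$
The sum over $t>t_1$ is therefore $O(n^{-2}+JLe^{-\sqrt L/2})=o(1)$. ∎

**Lemma 7.** Suppose $x_n:=2s\sqrt L\to x<\Delta_{\min}$. Then $R^{\rm exp}\le(\Gamma_1(\mu,x)+o(1))L$, and Greedy is started with probability at most $Ce^{-cL^{1/4}}$.

**Proof.** Let $\mathcal E_3$ be the event that $\mathcal E$ holds, that $\rho=1$, that $|\bar\eta_{i,N}|\le L^{-1/8}$ for all $i$ and all $N\ge\sqrt L$, and that
$$v_{1,t}-v_{i,t}\ge\Delta_i-\tau\sqrt{2(\log t+\sqrt L)}\qquad\text{for all }i\ge2,\ t\le n.\tag{8}$$
A union bound shows that (8) fails with probability at most $CLe^{-\sqrt L}$. With Fact B1, this gives $\mathbb P(\mathcal E_3^c)\le Ce^{-cL^{1/4}}$. So $\mathcal E_3^c$ contributes $o(1)$ to $R^{\rm exp}$.

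Assume $\mathcal E_3$, and consider an exploratory pull of arm $i$ in round $t$, with $N=T_i(t-1)$. Since $\tau L^{1/4}\to0$, (6) gives
$$v_{1,t}-v_{i,t}\le B_t(N)-\tau\sqrt{2(\log t+\sqrt L)}+o(1)=B_t(N)\Big(1-\frac{x_n}{\sqrt{x_n^2+2L/N}}\Big)+o(1).\tag{9}$$

**Step (i)** *(Number of pulls).* Comparing (8) with (9) gives $B_t(N)\ge\Delta_i-o(1)$. Also,
$$B_t(N)^2=\frac{\log t+\sqrt L}{L}\Big(x_n^2+\frac{2L}N\Big).$$
Hence $N\le\big(2/(\Delta_i^2-x^2)+o(1)\big)L$, and the budget $J$ is never reached. Test (4) does not fire either. This proves the second claim.

**Step (ii)** *(Cost of a pull).* If $t\le t_1$, the last display forces $N=o(L)$. It also gives $B_t(N)=O(1)$, because $N\ge\sqrt L$. So these pulls cost $o(L)$ in total.

If $t>t_1$, apply (7). Since $N'\le N$ and $u\ge t/2$,
$$B_t(N)\le(1+o(1))B_u(N')\le\Delta_i+o(1).$$
Substitute this into (9) and sum over the range of $N$ from Step (i). After division by $L$, the result is a Riemann sum for (1). ∎

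### 5.2 Regret of the greedy phase

For $s>0$ and $Z\sim N(0,I_K)$, define
$$G(m)=\mathbb E\max_i(m_i+sZ_i),\qquad p_i(m)=\partial_iG(m)=\mathbb P(m+sZ\in\mathcal C_i),\qquad H=\nabla^2G.$$
The numbers $f_{ij}=-H_{ij}$, for $i\ne j$, are nonnegative, and the rows of $H$ sum to zero. Hence
$$y^\top Hy=\sum_{j<i}f_{ij}(y_i-y_j)^2,\qquad H_{ii}=\sum_{j\ne i}f_{ij}\le1/s.$$
The last bound holds because the density of $sZ_i$ is at most $1/s$. By symmetry, $p_i(\mu)\le p_j(\mu)$ for $j\le i$. The next lemma is proved in Appendix A.

**Lemma 8.** The map $z_i$ is 1-Lipschitz. With $z=z_i(m)$,
$$\|s^2\nabla\log p_i(m)-z\|\le s\sqrt K,\qquad-\frac{\sqrt K\|z\|}s-\log K\le\log p_i(m)+\frac{\|z\|^2}{2s^2}\le0.$$

**Lemma 9.** Run Greedy$(M)$ for at most $n$ rounds. The following hold uniformly in $\mu\in\mathcal M$ and in $s$.

(a) If $M=\lceil L\rceil$ and $s\ge L^{-1/20}$, the regret is $O(L/s^2)$.

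(b) If $M=\lceil L^2/\sqrt{\log L}\rceil$ and $s\le2L^{-1/20}$, the regret is at most $(\Gamma_2(\mu,2s\sqrt L)+o(1))L^2$.

**Proof.** Count rounds and pulls from the start of Greedy. Given the past, any round has expected regret at most $C$. So the forced pulls cost $O(M)$, and the rounds in which $\mathcal G_t$ fails cost $O(1)$. Below, $t>KM$, and each term for round $t$ is implicitly multiplied by $\mathbb 1_{\mathcal G_t}$. Put
$$\nu_{i,t}=\bar\eta_{i,T_i(t-1)},\qquad\xi_{i,t}=\max_{j\le i}|\nu_{j,t}|,\qquad\xi_t=\xi_{K,t},\qquad\xi=\sup_t\xi_t.$$
By Fact B1, $\mathbb P(\xi>r)\le2Ke^{-Mr^2/2}$.

**Step (i)** *(Early rounds).* If $\xi_t\le\Delta_{\min}/8$, then (3) shows that every bias estimate has error at most $\Delta_{\min}/4$. Also $\|\hat\theta_t\|\le s+M^{-2/5}$. A round has no regret when arm 1 is both played and best. Gaussian tails and Cauchy–Schwarz therefore bound the expected regret of each round by
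$$C\exp\big(-c/(s^2+M^{-4/5})\big).\tag{10}$$
This bound absorbs the probability that $\xi_t>\Delta_{\min}/8$.

In case (b), if $s^2\le c_1/L$ for a small constant $c_1$, then (10) is $O(1/n)$ and we are done. So assume $s^2>c_1/L$ in that case. In both cases we now have $M^{-4/5}\le s^2$ and $Ms^2\to\infty$. By (10), the rounds $t<8s^{-10}$ cost $O(1)$. From now on $t\ge8s^{-10}$, which gives $\epsilon_t\le s^4/2$ and $\epsilon_t\|\bar\alpha_i\|\le s^3$.

**Step (ii)** *(An identity for the regret).* Let $\hat s=\|\hat\theta_t\|$, $m_t=(s/\hat s)\hat\mu$ and $U_i=(s/\hat s)\langle\hat\theta_t,\alpha_{i,t}\rangle$. Given the past, the $U_i$ are i.i.d. $N(0,s^2)$, and $A_t$ maximizes $m_{t,i}+U_i$. So for every predictable $W_t\ge0$,
$$\mathbb E[W_t\,p_i(m_t)]=\mathbb E[W_t\mathbb 1\{A_t=i\}].\tag{11}$$

Let $\psi$ be the angle between $\theta$ and $\hat\theta_t$. Given the past, $\mathbb E[\langle\theta,\alpha_{i,t}\rangle\mid U]=U_i\cos\psi$. The conditional regret of round $t$ is therefore
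$$r_t=G(\mu)-G(m_t)-\langle\nabla G(m_t),\mu-m_t\rangle+(1-\cos\psi)\,\mathbb E[U_{A_t}\mid\text{past}].$$
We have $1-\cos\psi\le2\epsilon_t^2/s^2$ and $\mathbb E\max_iU_i\le Cs$. With $e_t=m_t-\mu$, Taylor's formula gives
$$r_t\le\int_0^1u\,e_t^\top H(\mu+ue_t)\,e_t\,du+C\epsilon_t^2/s.\tag{12}$$
By (3), $e_t=\nu_t+\zeta_t$, where
$$|\zeta_{i,t}|\le C\epsilon_t\big(\|\bar\alpha_i\|+(1+\xi_t)/s\big)\le Cs^3(1+\xi_t).\tag{13}$$
In particular, $\|e_t\|\le C(\xi_t+s^3)$.

**Step (iii)** *(Bounds along the segment).* Define the predictable quantities
$$\Omega_t=\exp\big(C(\sqrt s+\xi_t/s+\xi_t^2/s^2)\big),\qquad\Lambda_t=\Omega_t\exp(C\xi_t/s^2),$$
and let $\Omega,\Lambda$ be their suprema over $t$. We absorb powers of these quantities by increasing $C$. For each fixed $q$, the tail bound on $\xi$ gives:

- in case (a), $\|\Lambda\|_{L^q}=O(1)$;
- in case (b), $\|\Omega-1\|_{L^q}\to0$ and $\|\Lambda\|_{L^q}\le C_q\exp(C_q/(Ms^4))=L^{o(1)}$.

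Let $m,m'$ lie on the segment from $\mu$ to $m_t$. By Lemma 8,
$$\|s^2\nabla\log p_i(m)-z_i(\mu)\|\le C(s+\xi_t).$$
Recall that $z_i(\mu)$ is supported on $\{1,\dots,i\}$. Integrating along the segment gives
$$p_i(m)\le\Omega_t\exp(C\xi_{i,t}/s^2)\,p_i(m')\le\Lambda_t\,p_i(m').\tag{14}$$
Reading off single coordinates gives
$$s^2H_{ii}(m)\le p_i(m)\big(a_i+C(s+\xi_t)\big),\qquad s^2f_{ij}(m)\le Cp_j(m)(s+\xi_t)\quad\text{for }j<i.\tag{15}$$

We now apply the inequality $(a+b)^2\le(1+\sqrt s)a^2+2b^2/\sqrt s$ twice in (12). The first application separates $\nu_t$ from $\zeta_t$. The second is to $(\nu_{i,t}-\nu_{j,t})^2$ for $j<i$, with $a=\nu_{i,t}$. Let $\bar p_{i,t}$ and $h_{i,t}$ be the maxima of $p_i$ and $H_{ii}$ on the segment. Then (15) yields
$$r_t\le\frac{C\epsilon_t^2}s+\frac C{\sqrt s}\sum_ih_{i,t}\zeta_{i,t}^2+\frac1{2s^2}\sum_i(a_i+\Omega_t-1)\,\bar p_{i,t}\,\nu_{i,t}^2.\tag{16}$$

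**Step (iv)** *(Errors in the slope).* By Lemma 1, the first term of (16) contributes $O(L/s)$ in total.

For the second term we need two bounds on $h_{i,t}$. By (14) and (15),
$$h_{i,t}\le Cs^{-2}\Lambda_t\,p_i(m_t).$$
Also $\|h_{i,t}\|_{L^4}\le Ce^{-c/s^2}$. To see this, suppose first that $s$ and $\xi_t$ are below a small constant. Then (15) and Lemma 8 give $H_{ii}\le Ce^{-c/s^2}$ on the segment for $i\ge2$, and $H_{11}\le\sum_{i\ge2}H_{ii}$. In the remaining cases, use $H_{ii}\le1/s$ and $\mathbb P(\xi>c)\le Ce^{-cM}$.

By (13) and the AM–GM inequality,
$$\zeta_{i,t}^2\le C\big(s^3\|\bar\alpha_i\|^4/t+s^{-3}t\epsilon_t^4+s^{-2}(1+\xi_t)^2\epsilon_t^2\big).$$
By Hölder's inequality, Lemma 1 and the $L^4$ bound on $h_{i,t}$, the last two summands contribute $O(1/t)$ in round $t$. By the other bound on $h_{i,t}$ and (11), the first summand contributes at most
$$C\,\mathbb E\Big[\Lambda\sum_t\mathbb 1\{A_t=i\}\,\|\bar\alpha_i\|^4/t\Big].$$
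At successive pulls of arm $i$, the vector $\bar\alpha_i$ runs through the running means of its pulled contexts. Hardy's inequality (Fact B2) therefore gives
$$\sum_{t\le T}\mathbb 1\{A_t=i\}\|\bar\alpha_i\|^4\le4\sum_{t=1}^T\|\alpha_{i,t}\|^4.$$
So each dyadic block of the weighted sum has $L^2$ norm $O(1)$. In total, the second term of (16) contributes $O(\|\Lambda\|_{L^2}L)$.

**Step (v)** *(Errors in the biases).* Let $n_i=np_i(\mu)$. We split the pairs $(i,t)$ in the last term of (16) into three groups.

*Group 1: $\xi_{i,t}>s^3$.* Choose $j\le i$ with $|\nu_{j,t}|=\xi_{i,t}$. Then $\nu_{i,t}^2\le\nu_{j,t}^2$. By (14) and $p_i(\mu)\le p_j(\mu)$, we have $\bar p_{i,t}\le\Lambda_t^2p_j(m_t)$. Using (11), this group contributes at most
$$\frac C{s^2}\sum_j\mathbb E\Big[\Lambda\sum_{N\ge1}\bar\eta_{j,N}^2\mathbb 1\{|\bar\eta_{j,N}|>s^3\}\Big]\le\frac{C\|\Lambda\|_{L^2}}{s^2}\sum_{N\ge1}\frac{e^{-cNs^6}}N\le\frac{C\|\Lambda\|_{L^2}\log(2/s)}{s^2}.$$

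*Group 2: $\xi_{i,t}\le s^3$ and $T_i(t-1)>n_i$.* By (14), $\bar p_{i,t}\le\Omega\,p_i(\mu)$. There are at most $n$ rounds, so by Fact B1 this group contributes at most
$$\frac C{s^2}\sum_in_i\,\mathbb E\Big[\Omega^2\sup_{N>n_i}\bar\eta_{i,N}^2\Big]\le\frac C{s^2}.$$

*Group 3: $\xi_{i,t}\le s^3$ and $T_i(t-1)\le n_i$.* By (14), $\bar p_{i,t}\le\Omega_tp_i(m_t)$. By (11) and Cauchy–Schwarz, this group contributes at most
$$\frac1{2s^2}\sum_i\mathbb E\Big[(a_i+\Omega-1)\,\Omega\sum_{N\le n_i}\bar\eta_{i,N}^2\Big]\le\frac1{2s^2}\sum_i\big(a_i+C\|\Omega^2-1\|_{L^2}\big)(1+\log_+n_i).$$
By Lemma 8, $\log_+n_i\le(L-D_i^2/(4s^2))_+$.

In case (a), every contribution is $O(L/s^2)$. In case (b), $s^{-2}=O(L)$ and $M=o(L^2)$, so the total is at most
$$\sum_{i\ge2}\frac{a_i}{2s^2}\Big(L-\frac{D_i^2}{4s^2}\Big)_++o(L^2)=\big(\Gamma_2(\mu,2s\sqrt L)+o(1)\big)L^2.\qquad∎$$

**Proof of Theorem 2.** Greedy uses fresh data, so Lemma 9 applies conditionally on the history at the switch.

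**Case 1:** $s>2L^{-1/20}$. On $\mathcal E$, test (4) fires within $CL/s^2$ rounds. By Lemma 9(a), $R_n=O(L/s^2)=o(L^2)$. This proves (b) in this case, and (c) for $\theta\ne0$.

**Case 2:** $s\le2L^{-1/20}$. By Lemma 6, Phases 1 and 2 cost $o(L^2)$. If test (4) fires, then either $\mathcal E$ fails or Lemma 9(a) bounds the remaining regret by $O(L^{11/10})$. If instead Phase 2 exhausts its budget, Lemma 9(b) applies. This proves (b).

Under the hypothesis of (a), Lemmas 7 and 9(b) show that Greedy contributes $O(L^2e^{-cL^{1/4}})=o(1)$. Lemmas 6 and 7 then prove (a), and hence (c) for $\theta=0$. ∎

### 5.3 Lower bounds

**Proof of Theorem 3(a).** Fix $i\ge2$ and write $\Delta=\Delta_i$. For $u\in[0,1]$, put $y(u)=2u/(\Delta^2-ux^2)$.

**Step (i)** *(Exploration cannot be postponed further).* We claim that for $u\in(0,1]$, $0<y<y(u)$ and $t=\lfloor n^u\rfloor$,
$$\mathbb P\big(T_i(t)\le yL\big)\to0.\tag{17}$$
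Let $\delta=ux^2/\Delta<\Delta_{\min}$ and $\beta=u(1-ux^2/\Delta^2)>0$. Then $y(u)=2\beta/(\Delta-\delta)^2$. Choose a small $\varepsilon>0$ with $\varepsilon\ne\delta$ such that $h=\Delta-\delta+\varepsilon$ satisfies $yh^2/2<\beta$. Let $\mu'\in\mathcal U$ be $\mu$ with its $i$th coordinate raised by $h$, and let $\mathbb P'$ be the corresponding law.

Call a round *favourable* if the context term $\langle\theta_n,\alpha\rangle$ is at least $\delta/2$ for arm $i$, at most $-\delta/2$ for arm 1, and at most $0$ for every other arm. Under $\mu'$, arm $i$ then leads all other arms by at least $\varepsilon$.

A round is favourable with probability $n^{-u^2x^2/\Delta^2+o(1)}$. This includes the case $x=0$, where the probability is at least $2^{-K}$. The number of favourable rounds up to $t$ is therefore binomial with mean $k=n^{\beta+o(1)}$. If there are at least $k/2$ of them and $T_i(t)\le yL$, the regret under $\mu'$ is at least $\varepsilon k/4$. By the Markov and Chernoff inequalities,
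$$\mathbb P'\big(T_i(t)\le yL\big)\le\frac{4R_n(\mu',\theta_n)}{\varepsilon k}+e^{-k/8}\le n^{-\beta+o(1)}.$$

On the first $t$ rounds, $\log(d\mathbb P/d\mathbb P')=Nh^2/2-hN\bar\eta_{i,N}$ with $N=T_i(t)$. By Kolmogorov's inequality, $\max_{N\le yL}N|\bar\eta_{i,N}|\le L^{2/3}$ with $\mathbb P$-probability $1-o(1)$. Hence
$$\mathbb P\big(T_i(t)\le yL\big)\le o(1)+n^{yh^2/2-\beta+o(1)},$$
which proves (17).

**Step (ii)** *(The cost of this schedule).* With probability $1-o(1)$, (8) holds. In that event, a pull of arm $i$ by round $n^u$ costs at least $\Delta-x\sqrt u-o(1)$. Apply (17) at each positive point of a partition $0=u_0<\dots<u_l=1$. The pulls of arm $i$ then have expected cost at least
$$L\sum_{j=1}^l\big(\Delta-x\sqrt{u_j}\big)\big(y(u_j)-y(u_{j-1})\big)-o(L).$$
As the partition is refined, the sum tends to $\int_0^1(\Delta-x\sqrt u)\,dy(u)$. Since $u=\Delta^2/(x^2+2/y)$, this is the $i$th term of (1). Summing over $i$ completes the proof. ∎

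**Proof of Theorem 3(b).** Let $\omega=L^{-2}$. Draw the $\mu_i'$ independently, each with density $\omega^{-1}\cos^2(\pi(\cdot-\mu_i)/(2\omega))$ on $[\mu_i-\omega,\mu_i+\omega]$. This density has Fisher information $\pi^2L^4$. It suffices to bound the Bayes regret, and we may assume that it is at most $L^3$.

Here $s^2$ has order $1/L$. So Lemma 8 gives, uniformly over $\|m-\mu\|_\infty\le2\omega$ and for $i\ge2$,
$$p_i(m)=(1+o(1))\,p_i(\mu),\qquad H_{ii}(m)=(1+o(1))\,a_ip_i(\mu)/s^2.$$

Given the first $t-1$ rounds, the posterior of $\mu'$ is a product measure. Let $\bar m$ be its mean. The conditional expected reward of any decision rule is at most $G(\bar m)$, so round $t$ has Bayes regret at least $\mathbb E[G(\mu')-G(\bar m)]$. Replace the coordinates of $\bar m$ by those of $\mu'$ one at a time. In each Taylor expansion, the linear term has conditional mean zero by independence. This gives
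$$\mathbb E[G(\mu')-G(\bar m)]\ge(1-o(1))\sum_{i\ge2}\frac{a_ip_i(\mu)}{2s^2}\,\mathbb E(\mu_i'-\bar m_i)^2.$$

The expected number of pulls with regret above $\omega$ is at most $L^3/\omega=L^5$. Arm $i$ is within $\omega$ of the best arm with probability $(1+o(1))p_i(\mu)$. Hence $\mathbb ET_i(t-1)\le(1+o(1))tp_i(\mu)+L^5$. By the van Trees inequality (Fact B3),
$$\mathbb E(\mu_i'-\bar m_i)^2\ge\frac{1-o(1)}{tp_i(\mu)+2L^5}.$$
Summing over $t$, the Bayes regret is at least
$$(1-o(1))\sum_{i\ge2}\frac{a_i}{2s^2}\log_+\frac{np_i(\mu)}{3L^5}.$$
By Lemma 8, $\log(np_i(\mu))=L(1-D_i^2/x^2)+o(L)$. This gives (2). ∎

## 6 Discussion

We determined the optimal regret on both sides of the transition between the simple and complex models. Three questions remain open.

- At the critical reach $x=\Delta_{\min}$, we prove only the upper bound $o(\log^2n)$. The exact order there is unknown.
- Our bounds are asymptotic with $K$ and $d$ fixed, and PACE uses the horizon. Its phases were chosen to simplify the proof, and we have not tested it experimentally. An anytime index policy with the same constants would be more practical.
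- For bounded contexts we prove only lower bounds. We have not shown that $n^{1/(d+1)}$ is attainable on the sphere.

# Appendix

## A Omitted Proof Details

**Proof of Lemma 1.** (a) For a unit vector $w\in\mathbb R^{d+1}$, the variable $\langle w,(1,\alpha)\rangle$ is Gaussian with second moment one. So there is $c_0>0$ such that every slab $\{\alpha:|\langle w,(1,\alpha)\rangle|\le c_0\}$ has probability at most $1/(4K)$.

Slabs form a VC class. By Fact B5, with probability at least $1-Ce^{-ck}$, each of these slabs contains at most $k/(2K)$ of the contexts. Any subset of size at least $k/K$ then has $w^\top Vw\ge c_0^2k/(2K)$ for every unit $w$.

(b) Let $S_i=\sum_{u<t}\mathbb 1\{A_u=i\}(1,\alpha_{i,u})\eta_{i,u}$. This is a martingale, and Fact B5 gives $\mathbb E\|S_i\|^q\le C_qt^{q/2}$. Suppose the event in (a) holds for the first $t-1$ contexts of every arm. Then $\epsilon_t\le C\max_i\|S_i\|/t$.

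Let $\mathcal G_t$ be this event, intersected with the two bounds in the statement. Markov's inequality with $q=20$, together with Gaussian tails, gives $\mathbb P(\mathcal G_t^c)\le Ct^{-2}$. Taking $q=8$ gives the moment bound. ∎

**Proof of Lemma 8.** The residual of a projection onto a closed convex set is 1-Lipschitz.

The gradient bound is the standard comparison of mean and mode for a strongly log-concave law (compare [DM19]). We include the argument. Let $\varphi$ be the density of $N(m,s^2I)$, let $X$ have this law conditioned on $\mathcal C_i$, and put $\pi=m+z$. Then $s^2\nabla\log p_i(m)=\mathbb EX-m$.

By convexity, the field $(v-\pi)\varphi(v)$ has nonnegative outward flux through the boundary of $\mathcal C_i$. The divergence theorem and the inequality $\langle X-\pi,\pi-m\rangle\ge0$ give
$$Ks^2\ge\mathbb E\langle X-\pi,X-m\rangle\ge\mathbb E\|X-\pi\|^2.$$
This proves the gradient bound.

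The upper bound on $p_i$ holds because $\mathcal C_i\subset\{v:\langle v-m,z\rangle\ge\|z\|^2\}$. For the lower bound, note that $p_i(\pi)\ge1/K$ and that $z_i(m+uz)=(1-u)z$ for $u\in[0,1]$. Integrating the gradient bound from $m$ to $\pi$ gives
$$\log p_i(\pi)-\log p_i(m)\le\frac{\|z\|^2}{2s^2}+\frac{\sqrt K\|z\|}s.\qquad∎$$

**Proof of Theorem 5.** At $(\mu,\theta)$, no arm ever beats arm 1, and $Y=v_{1,t}-v_{2,t}$ has essential infimum zero. Let $F$ be the distribution function of $Y$.

Consider the instances in which $\mu_2$ is raised by $h\in[-\varepsilon,\varepsilon]$, and let $R$ be the supremum of the regret over them. In instance $h$, pulling arm 2 when $Y>h$, or not pulling it when $Y<h$, costs at least $|Y-h|$. In particular, for every $\omega>0$,
$$\mathbb E_hT_2(t)\le tF(h+\omega)+R/\omega.\tag{18}$$

*The sphere.* A spherical cap of small height $y$ has measure of order $y^{(d-1)/2}$. Both contexts must lie in such caps, so $F(y)$ has order $y^{d-1}$ near zero. Let $\omega=n^{-1/(d+1)}$. For a small $c_0>0$, we have $\mathbb P(c_0\omega<Y\le\omega)\ge c\omega^{d-1}$.

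On this event the instances $h=0$ and $h=2\omega$ call for opposite decisions, and each error costs at least $c_0\omega$. By (18) and Fact B4, the divergence between their histories is at most $2\omega^2(nF(\omega)+R/\omega)\le C+2R\omega$. Applying Fact B4 in each round gives
$$R\ge cn\omega^de^{-2R\omega}.$$
That is, $R\omega\ge ce^{-2R\omega}$, which forces $R\ge c/\omega$.

*A general law.* Suppose that $R\le AL^2$ along a subsequence, for some constant $A$. Put $\omega=L^{-2}$ and $F_k=F(k\omega)$. Fix an integer $k\ge0$ with $k\omega\le\varepsilon/2$, and draw $h$ uniformly from $[(k-2)\omega,(k+1)\omega]$. By (18),
$$\mathbb E_hT_2(t)\le N_t:=tF_{k+2}+L^5.$$

Condition on the contexts of round $t$, and suppose $Y\in((k-1)\omega,k\omega]$. For $0<r\le N_t^{-1/2}\le\omega$, the instances $h=Y\pm r$ lie in the support of the prior and call for opposite decisions. Their histories have divergence at most $2r^2N_t\le2$. By Fact B4, their error probabilities sum to at least $e^{-2}/2$. Integrating over $r$ and summing over $t$ gives
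$$R\ge c\sum_{t\le n}\frac{F_k-F_{k-1}}{\omega N_t}.$$
When $F_k\ge n^{-1/2}$, we have $\sum_t1/N_t\ge cL/F_{k+2}$. Hence
$$F_k-F_{k-1}\le\gamma F_{k+2}\quad\text{whenever }F_k\ge n^{-1/2},\qquad\gamma=C_0A/L,\tag{19}$$
where $C_0$ is an absolute constant.

Choose a continuity point $y_*$ of $F$ with $0<y_*<\min\{\varepsilon/2,\,1/(12C_0A)\}$, and let $k_*=\lfloor y_*/\omega\rfloor$. Then $F_{k_*}$, $F_{k_*+1}$ and $F_{k_*+2}$ all tend to $F(y_*)>0$.

We induct downward from $k_*$ to $0$, with the hypotheses $F_{k+2}\le2F_k$ and $F_k\ge n^{-1/2}$. At each step, (19) gives $F_{k-1}\ge(1-2\gamma)F_k$. The hypotheses persist because $\gamma\to0$ and $(1-2\gamma)^{k_*+1}\ge n^{-1/4}$. We conclude that $F_{-1}>0$, which contradicts $Y\ge0$. ∎

## B Concentration Inequalities and Technical Results

**Fact B1.** If $\bar\eta_N$ is the mean of the first $N$ terms of an i.i.d. standard Gaussian sequence, then for $M,r>0$,
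$$\mathbb P\Big(\sup_{N\ge M}|\bar\eta_N|>r\Big)\le2e^{-Mr^2/2}.$$
This is Ville's inequality for the martingales $\exp(\pm rN\bar\eta_N-Nr^2/2)$.

**Fact B2 (Hardy).** For nonnegative $b_j$,
$$\sum_{N\le k}\Big(\frac1N\sum_{j\le N}b_j\Big)^4\le\Big(\frac43\Big)^4\sum_{j\le k}b_j^4.$$

**Fact B3 (van Trees [GL95]).** Let a scalar $\vartheta$ have an absolutely continuous prior density on an interval, vanishing at the endpoints, with Fisher information $I_0$. If the data follow a regular model with Fisher information $I(\vartheta)$, then every estimator satisfies
$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\frac1{\mathbb EI(\vartheta)+I_0}.$$
We take $\vartheta=\mu_i'$ and include the other biases in the data. The score after $t$ rounds is the martingale $\sum_{u\le t}\mathbb 1\{A_u=i\}\eta_{i,u}$, so $\mathbb EI(\vartheta)=\mathbb ET_i(t)$.

**Fact B4 ([LS20, Theorem 14.2 and Lemma 15.1]).** For any event $E$,
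$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.$$
If two instances differ only by $h$ in the bias of arm $i$, the chain rule gives $\mathrm{KL}(P,Q)=h^2\,\mathbb E_PT_i(t)/2$ for their first $t$ rounds.

**Fact B5 (Vapnik–Chervonenkis; Burkholder).** Fix a VC class and $\varepsilon>0$. The empirical measure of $k$ i.i.d. points is uniformly within $\varepsilon$ of the true measure on the class, except with probability $Ce^{-ck}$. These constants depend on $\varepsilon$ and the VC dimension.

For $q\ge2$, a sum $S$ of $t$ martingale differences, each with $L^q$ norm at most $b$, satisfies $\|S\|_{L^q}\le C_qb\sqrt t$.
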